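# The fundamental polytope is nearly optimal among small LP relaxations of repeat-accumulate, spatially coupled and high-rate LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate maximum-likelihood certificate accepts a decoded codeword when its cost is within a gap $\delta$ of the optimum of a linear program (LP). We ask how much this gap can be reduced by replacing the LP of Feldman, Wainwright and Karger with any other relaxation having $\exp(N^{o(1)})$ inequalities, where $N$ is the block length. The relaxation may be tailored to the code, may use arbitrary auxiliary variables and need not be symmetric, but its constraints do not depend on the received word.

Consider a memoryless binary-input symmetric channel whose log-likelihood ratio has finite mean magnitude $\Lambda$. With high probability the reduction is at most $\theta\Lambda N+o(N)$. Here $\theta=0$ for random irregular repeat-accumulate codes of bounded degree, and $\theta=d_v/L$ for random spatially coupled protograph codes of variable degree $d_v$ and chain length $L$. For $(d_v,d_c)$-regular codes of logarithmic girth, $\theta=o(1/d_c)$ as $d_c$ grows with $d_v$ fixed. The reason is that, for most codewords, every such relaxation retains a close copy of any given pseudocodeword.

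## I. Introduction

The linear programming (LP) decoder of Feldman, Wainwright and Karger [1] minimizes the decoding cost over the fundamental polytope, a relaxation of the convex hull of the code. An integral solution is therefore a maximum-likelihood (ML) codeword. Goldenberg and Burshtein [2] observed that a fractional solution is useful as well. If the output of another decoder, such as belief propagation (BP), costs at most $\delta$ more than the LP optimum, it is within $\delta$ of being ML. They called this the *approximate ML certificate* (AMLC) and used it for error detection.

Their bound on the probability of an undetected error improves exponentially as the proximity gap $\delta$ decreases. They point out that any LP formulation can be used, and that a tighter one, obtained for instance by merging check nodes [3] or by lifting [1], permits a smaller $\delta$. This raises the question of how much a tighter formulation can gain.

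The negative results known to us for LDPC codes concern particular ways of tightening. Bazzi and Audah [4] showed that, under two conditions on the Tanner graph, redundant checks do not improve the LP threshold. Ghazi and Lee [5] showed that on random regular codes the Sherali–Adams hierarchy corrects only an $O(1/d_c)$ fraction of errors, as does the Lasserre hierarchy for infinitely many $d_c$. In a related direction, Bazzi, Ghazi and Urbanke [6] showed that spatial coupling does not improve the threshold of the standard LP. None of these results excludes a better formulation of some other kind.

Here we compare the standard LP with all formulations of size up to $\exp(N^{\kappa})$. We do so for Tanner graphs with few short cycles in which all but a fraction $\theta$ of the code bits can be encoded locally. No such formulation reduces the gap by more than $(\theta+\varepsilon)\Lambda N$, where $\varepsilon>0$ is arbitrary, $\kappa>0$ depends on $\varepsilon$, and $\Lambda$ is the mean magnitude of the log-likelihood ratio.

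For irregular repeat-accumulate (IRA) codes $\theta$ can be taken arbitrarily small, so the standard LP, which has linear size, is asymptotically optimal. For long coupled chains and for high-rate regular codes, $\theta$ is small but positive. The result does not cover uncoupled regular codes of small degree, such as the $(3,6)$ ensemble.

The proof uses the factorization method of Yannakakis [7]. Chan et al. [8] and Kothari, Meka and Raghavendra [9] compared general LPs with the Sherali–Adams hierarchy. Their formulations must handle all instances of a constraint satisfaction problem, whereas a decoder needs to handle only one graph. Kothari and Lin [10] and Pelleriti and Pokutta [11] recently used noise to prove exponential lower bounds that also cover semidefinite programs. The result of [11] applies to a fixed graph, and our test has the same form as theirs, a truncated noise kernel. Their test, however, is built from actual solutions with bounded independence, while a pseudocodeword supplies only local distributions. Our main tool, Lemma 1, is a positivity inequality that holds for arbitrary local distributions and arbitrarily small noise.

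The two other ingredients adapt known ideas. The local distributions combine graph covers [12] with the local-global method of Charikar, Makarychev and Makarychev [13]. The encoding condition is a local form of the approximate triangulation of Richardson and Urbanke [14].

Section II sets up the model. Section III develops the argument and states the main result. Section IV gives consequences for the binary symmetric channel, and Section V concludes. The three lemmas are proved in the appendices.

## II. Preliminaries

Let $\mathcal C$ be a binary linear code with Tanner graph $G$, variable nodes $\mathcal I$, $|\mathcal I|=N$, and check nodes $\mathcal J$. Write $\mathcal N_j$ for the neighbors of check $j$ and $\mathcal C_j$ for the even-weight code on $\mathcal N_j$. The *fundamental polytope* $\mathcal P$ consists of the vectors $\lambda\in[0,1]^N$ such that, for each $j$, some probability distribution on $\mathcal C_j$ has marginals $(\lambda_i)_{i\in\mathcal N_j}$. Its points are called pseudocodewords. For binary $c$, let $c\oplus\lambda$ be the vector with coordinates $|c_i-\lambda_i|$. The polytope is invariant under $\lambda\mapsto c\oplus\lambda$ for every $c\in\mathcal C$ [1].

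A uniformly random codeword $c$ is sent over a memoryless binary-input output-symmetric (MBIOS) channel. Let $\gamma_i$ be the log-likelihood ratio (LLR) of the $i$th output, and let $\mathrm P(x)=\sum_i\gamma_ix_i$ be the decoding cost. The variables $\ell_i=(-1)^{c_i}\gamma_i$ are i.i.d. and independent of $c$. We assume $0<\Lambda=\mathbb E|\ell_i|<\infty$. Note that

$$\mathrm P(c\oplus\lambda)-\mathrm P(c)=\langle\ell,\lambda\rangle .\tag{1}$$

An *LP relaxation of size $m$* is a set $Q\subseteq\mathbb R^N$ that contains $\mathcal C$ and is the projection of a polyhedron described by $m$ linear inequalities and any number of linear equations. The number of auxiliary variables and the real coefficients are unrestricted. The set $Q$ may depend on the code and the channel, but not on the channel output. Define

$$\delta_Q=\mathrm P(c)-\inf_{x\in Q}\mathrm P(x),\qquad \delta_{\mathcal P}=\max_{\lambda\in\mathcal P}\,\bigl(-\langle\ell,\lambda\rangle\bigr).$$

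By (1) and the invariance of $\mathcal P$, the second quantity is the first one for $Q=\mathcal P$. The AMLC based on $Q$ accepts a correctly decoded word exactly when $\delta_Q\le\delta$. If the LP decoder based on $Q$ itself returns $c$, then $\delta_Q=0$.

A *local distribution of level $R$* on a set $F$ is a family of distributions on $\{0,1\}^S$, one for each $S\subseteq F$ with $|S|\le R$, that are consistent under marginalization. Its moments are $\psi(S)=\mathbb E(-1)^{\sum_{i\in S}z_i}$ for $|S|\le R$. We put $\psi(S)=0$ for $|S|>R$.

Functions on a binary cube are expanded as $a=\sum_S\hat a(S)\chi_S$, where the $\chi_S$ are the parity characters. Inner products and norms of such functions refer to the uniform measure. We use Bonami's hypercontractive inequality [15]: for $1<q\le2$,

$$\sum_S(q-1)^{|S|}\hat a(S)^2\le\|a\|_q^2 .\tag{2}$$

Logarithms are natural.

## III. The proximity gap of an arbitrary relaxation

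The following condition says that the bits outside a set $D$ can be computed locally from free bits.

**Definition.** The graph $G$ is *$(D,w,g)$-encodable*, where $D\subseteq\mathcal I$, if there are sets $F\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal J$ such that:

1. every assignment to $F$ extends to a codeword;
2. the subgraph formed by $\mathcal I$ and $\mathcal J'$ has girth at least $g$;
3. for each $i\notin D\cup F$ there is a set $\mathcal J_i\subseteq\mathcal J'$ of at most $w$ checks whose sum modulo 2 has support $\{i\}\cup S_i$, with $S_i\subseteq F$.

### A. Reduction to a sum of bilinear terms

Let $G$ be $(D,w,g)$-encodable, with all degrees at most $\Delta$. Choose a linear map $E:\mathbb F_2^F\to\mathcal C$ such that $E(\omega)$ agrees with $\omega$ on $F$. Coordinate $i$ of $E(\omega)$ is the parity of $\omega$ on some set $S_i\subseteq F$. For $i\notin D$ this set is $\{i\}$ or the set in condition 3, so $|S_i|\le w\Delta$. Fix $c^0\in\mathcal C$ and put $c(\omega)=c^0+E(\omega)$.

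Take a local distribution of level $R$ on $F$, with moments $\psi$, and a number $\rho\in(0,1)$. Define a linear operator $\mathcal M$ on functions of $\omega$, and a vector $\tilde\lambda\in[0,1]^N$, by

$$\mathcal M\chi_S=\rho^{|S|}\psi(S)\chi_S,\qquad 1-2\tilde\lambda_i=\rho^{|S_i|}\psi(S_i).$$

Since $c_i(\omega)=\frac12\bigl(1-(-1)^{c^0_i}\chi_{S_i}(\omega)\bigr)$, we have

$$(\mathcal Mc_i)(\omega)=\bigl(c(\omega)\oplus\tilde\lambda\bigr)_i .\tag{3}$$

Now let $Q$ be an LP relaxation of size $m$, and let $\varepsilon>0$. Call $\omega$ *bad* if no point of $Q$ is within $\varepsilon/2$ of $c(\omega)\oplus\tilde\lambda$ in every coordinate. For bad $\omega$, a hyperplane separates $Q$ from this box. Thus there is a vector $h(\omega)$ with $\|h(\omega)\|_1=1$ such that

$$\bigl\langle h(\omega),\,x-c(\omega)\oplus\tilde\lambda\bigr\rangle-\varepsilon/2\ge0\qquad\text{for all }x\in Q .$$

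By Farkas' lemma, on the lifted polyhedron the left side is a nonnegative constant plus a nonnegative combination of the $m$ slacks. Fix one lift of each codeword $c(\omega')$, let $b_k(\omega')\ge0$ be its $k$th slack, and put $b_0=1$. For bad $\omega$ and all $\omega'$ we obtain

$$\bigl\langle h(\omega),\,c(\omega')-c(\omega)\oplus\tilde\lambda\bigr\rangle-\varepsilon/2=\sum_{k=0}^ma_k(\omega)b_k(\omega'),\tag{4}$$

with $a_k(\omega)\ge0$. Put $a_k(\omega)=0$ when $\omega$ is not bad. The left side of (4) is at most 1, so $\max a_k\cdot\max b_k\le1$. After rescaling each term, all $a_k$ and $b_k$ take values in $[0,1]$.

Apply $\mathcal M$ to (4) in the variable $\omega'$, and then set $\omega'=\omega$. By (3), the left side becomes $-\varepsilon/2$. Averaging over $\omega$ gives

$$\frac\varepsilon2\Pr(\omega\text{ is bad})=-\sum_{k=0}^m\langle a_k,\mathcal Mb_k\rangle .\tag{5}$$

### B. A lower bound on each term

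If $\psi$ were the full moment sequence of a probability distribution, each inner product in (5) would be nonnegative. The next lemma shows that local consistency nearly suffices, however close $\rho$ is to 1.

**Lemma 1.** For each $\rho\in(0,1)$ there is $\nu>0$ with the following property. For every finite set $F$, every local distribution of level $R$ on $F$, and all $a,b:\mathbb F_2^F\to[0,1]$,

$$\langle a,\mathcal Mb\rangle\ge-4e^{-\nu R}.$$

*Proof.* See Appendix A. ∎

### C. Local distributions from a pseudocodeword

A pseudocodeword specifies distributions on single checks. Large girth allows them to be extended, approximately, to a level that is exponential in the girth.

**Lemma 2.** For all $\Delta$ and $\eta>0$ there are $\kappa_1>0$ and $g_1$ with the following property. Let a Tanner graph have degrees at most $\Delta$ and girth at least $g\ge g_1$, and let $\lambda$ be a pseudocodeword. Then there is a local distribution of level $R\ge e^{\kappa_1g}$ on the variable nodes under which $|\Pr(z_i=1)-\lambda_i|\le\eta$ for every $i$, and each check is violated with probability at most $\eta$.

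*Proof.* See Appendix B. ∎

### D. Application to LDPC ensembles

We consider three families. All their parameters are fixed as $N\to\infty$.

**(a) IRA codes** [16]. There are $M$ checks and $M$ parity bits. Check $t$ contains the parity bits $p_{t-1}$ and $p_t$, where $p_0=0$, and has $d\ge1$ sockets for information bits. The information bits, which are also transmitted, have any prescribed positive degrees bounded by a constant. Their edges are matched to the $dM$ sockets uniformly at random. Repeated edges cancel modulo 2.

**(b) Spatially coupled protograph codes** (see [17]). Let $d_v\ge2$ and $d_c=kd_v$ for an integer $k\ge2$, and let $L>d_v$. Each position $t=1,\dots,L$ holds $k$ groups of $M$ variables. Each position $t=1,\dots,L+d_v-1$ holds $M$ checks. Every group at position $t$ is joined to the checks at each of the positions $t,\dots,t+d_v-1$ by an independent uniform perfect matching.

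**(c) Regular codes.** These are arbitrary $(d_v,d_c)$-regular Tanner graphs with $d_v\ge2$, $d_c\ge3$ and girth $\Omega(\log N)$.

For these three families, respectively, put

$$\theta=0,\qquad\theta=\frac{d_v}{L},\qquad\theta=\frac{2d_v(d_v+1)}{d_c}\left(\frac{\log d_c}{d_c}\right)^{1/(d_v-1)}.\tag{6}$$

**Lemma 3.** For each family and each $\varepsilon>0$ there are $w$ and $\kappa_0>0$ such that $G$ is $(D,w,\kappa_0\log N)$-encodable for some $D$ with $|D|\le(\theta+\varepsilon)N$. This holds with probability tending to 1 in (a) and (b), and for all large $N$ in (c).

*Proof.* See Appendix C. ∎

### E. Statement of the main result

The preceding steps give the following theorem.

**Theorem 1.** For all $\Delta,w\ge1$ and $\varepsilon\in(0,1)$ there are $\kappa>0$ and $g_0$ with the following property. Let $G$ be $(D,w,g)$-encodable, with degrees at most $\Delta$ and $g\ge g_0$. Let $Q$ be any LP relaxation of size $m$, and let $\lambda\in\mathcal P$. Then for all but a fraction

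$$(m+1)\exp(-e^{\kappa g})\tag{7}$$

of the codewords $c$, the set $Q$ contains a point $x$ with

$$|x_i-(c\oplus\lambda)_i|\le\begin{cases}\varepsilon,&i\notin D,\\1+\varepsilon,&i\in D.\end{cases}$$

Consequently, on any MBIOS channel with finite LLRs, except with probability at most (7),

$$\delta_Q\ge\delta_{\mathcal P}-\varepsilon\sum_{i\in\mathcal I}|\ell_i|-\sum_{i\in D}|\ell_i| .\tag{8}$$

*Proof.* Choose $\rho<1$ with $1-\rho^{w\Delta}\le\varepsilon/2$. Apply Lemma 2 to the subgraph on $\mathcal J'$, with $\eta=\varepsilon/(4(w+1))$. Take $g_0$ large enough that $R\ge w\Delta$, and restrict the local distribution to $F$.

For $i\notin D\cup F$, the parity of $z$ on $S_i$ equals $z_i$ unless a check in $\mathcal J_i$ is violated. For $i\in F$ it always equals $z_i$. Hence, for $i\notin D$,

$$|\tilde\lambda_i-\lambda_i|\le\tfrac12(1-\rho^{w\Delta})+(w+1)\eta\le\varepsilon/2 .$$

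The required point therefore exists for $c(\omega)$ whenever $\omega$ is not bad. By (5) and Lemma 1,

$$\Pr(\omega\text{ is bad})\le\frac{8(m+1)}{\varepsilon}\exp(-\nu e^{\kappa_1g}).$$

This is at most (7) for $\kappa=\kappa_1/2$ and large $g_0$. The bound holds for every $c^0$, and the cosets of the image of $E$ partition $\mathcal C$. This proves the first assertion.

For (8), condition on $\ell$ and choose $\lambda$ attaining $\delta_{\mathcal P}$. The codeword $c$ is still uniform. By (1), $\delta_Q\ge\mathrm P(c)-\mathrm P(x)\ge\delta_{\mathcal P}-\sum_i|\ell_i|\,|x_i-(c\oplus\lambda)_i|$. ∎

**Theorem 2.** Fix one of the families (a)–(c), with $\theta$ as in (6), and an MBIOS channel with $0<\Lambda<\infty$. For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds, with probability tending to 1 over the code in (a) and (b), and for all large $N$ in (c). Every LP relaxation $Q$ of size at most $\exp(N^\kappa)$ satisfies

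$$\Pr\bigl(\delta_Q\ge\delta_{\mathcal P}-(\theta+\varepsilon)\Lambda N\bigr)\ge1-o(1).$$

The probability is over the transmitted codeword and the noise, and the $o(1)$ term does not depend on $Q$.

*Proof.* Apply Lemma 3 and Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$, assuming as we may that $\varepsilon<1$. Since $g=\kappa_0\log N$, the quantity (7) equals $(m+1)\exp(-N^{\kappa'})$ for some $\kappa'>0$. It tends to zero when $m\le\exp(N^{\kappa'/2})$. The set $D$ does not depend on the noise or on $Q$. By the law of large numbers, the two subtracted terms in (8) total at most $(\theta+\varepsilon)\Lambda N$ with probability tending to 1. ∎

## IV. Examples and Discussion

Call a sequence of codes *typical* if the conclusion of Theorem 2 holds along it for every $\varepsilon>0$ and all large $N$. Every sequence in (c) is typical. In (a) and (b), letting $\varepsilon$ decrease slowly gives sets of codes, of probability tending to 1, from which every sequence is typical. Along a typical sequence, relaxations of size $\exp(N^{o(1)})$ satisfy

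$$\delta_Q\ge\delta_{\mathcal P}-\theta\Lambda N-o(N)\tag{9}$$

with probability tending to 1. This includes all relaxations of polynomial or quasi-polynomial size.

We now specialize to the binary symmetric channel with crossover probability $p<1/2$. We scale the LLRs to $\pm1$, so that $\Lambda=1$. The first consequence is that no small LP improves the bit-error threshold of IRA codes by certifying at a higher noise level.

**Corollary 1.** Take a typical sequence of IRA codes. Suppose that, at crossover probability $p$, some relaxations of size $\exp(N^{o(1)})$ satisfy $\delta_Q\le o(N)$ with probability bounded away from zero. This is the case, in particular, if they decode correctly with such probability. Then $\mathbb E\delta_{\mathcal P}=o(N)$ at $p$. Moreover, at every $p'<p$, the output of the standard LP decoder has expected $\ell_1$ distance $o(N)$ from the transmitted codeword.

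*Proof.* By (9), $\delta_{\mathcal P}\le o(N)$ with probability bounded away from zero. Changing one $\ell_i$ changes $\delta_{\mathcal P}$ by at most 2, so the bounded differences inequality gives $\mathbb E\delta_{\mathcal P}=o(N)$.

The rest is a degradation argument like those in [4], [6]. Draw $\ell'$ at noise level $p'$, and obtain $\ell$ by changing each $+1$ to $-1$ with probability $u=(p-p')/(1-p')$. Then $\mathbb E[\ell_i\mid\ell']=(1-u)\ell_i'-u$. Let $\lambda'$ be an optimal pseudocodeword for $\ell'$. Since $\langle\ell',\lambda'\rangle\le0$,

$$\mathbb E\delta_{\mathcal P}\ge-\mathbb E\langle\ell,\lambda'\rangle\ge u\,\mathbb E\|\lambda'\|_1 .$$

Finally, $\|\lambda'\|_1$ is the distance between the decoder output and the transmitted codeword. ∎

The second consequence carries the threshold bound of Vontobel and Koetter [18] over to arbitrary formulations.

**Corollary 2.** Along a typical sequence, every relaxation of size $\exp(N^{o(1)})$ satisfies, with probability tending to 1,

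$$\frac{\delta_Q}{N}\ge\frac{pd_c-1}{2(d_c-1)}-\theta'-o(1).$$

Here $\theta'=2d_v/L$ in family (b), and $\theta'=\theta$ in family (c).

*Proof.* By the inequality description in [1], a vector in $[0,\frac12]^N$ lies in $\mathcal P$ if, at each check, every coordinate is at most the sum of the others. Put $\lambda_i=\frac12$ on the channel errors and $\lambda_i=1/(2(d_c-1))$ elsewhere. In family (c) this is a pseudocodeword, and $-\langle\ell,\lambda\rangle/N$ converges in probability to $(pd_c-1)/(2(d_c-1))$.

In family (b), also put $\lambda_i=\frac12$ at the first and last $d_v-1$ positions. This satisfies the boundary checks, whose degrees are at least 2, and adds at most $(d_v-1)N/L$ to the cost. Now apply (9). ∎

Thus, for $p>1/d_c$ and a sufficiently long chain, the AMLC needs a gap linear in $N$ with every small LP, even at noise levels where BP decodes the coupled code. For regular codes with $d_v$ fixed, the loss $\theta=o(1/d_c)$ is negligible compared with the normalized gap at $p=a/d_c$, for any fixed $a>1$.

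Some remarks on the scope of the results follow.

- The results concern the term of order $N$ in the gap. They are compatible with gains from tightening at short block lengths or in the error floor region. The exponent $\kappa$ is small and has not been optimized.
- An adaptive decoder is covered if all its constraints are drawn from a fixed family of the stated size. A decoder that chooses among exponentially many cuts after seeing the channel output is not covered.
- Semidefinite relaxations are not covered, because Lemma 1 concerns nonnegative scalar factors.
- For regular codes of small degree, the value of $\theta$ in (6) exceeds 1 and Theorem 2 says nothing. We do not know whether $\theta$ can be replaced by zero for regular codes.

## V. Conclusion

For locally encodable LDPC codes with few short cycles, every small LP relaxation retains a close copy of any given pseudocodeword around almost every codeword. Up to $o(N)$, the standard LP therefore gives the best approximate ML certificate for random bounded-degree IRA codes among all formulations of size $\exp(N^{o(1)})$. For spatially coupled and high-rate regular codes it is optimal up to the explicit losses in (6).

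## Appendix A: Proof of Lemma 1

Identify the cube with $\{\pm1\}^n$. Put $q=1+\sqrt\rho\in(1,2)$, write $\|\cdot\|$ for $\|\cdot\|_q$, and define the bilinear expression

$$K_{a,b}(z)=\sum_S\rho^{|S|}\hat a(S)\hat b(S)\chi_S(z).$$

For a finite list $\mathcal A$ of pairs of nonnegative functions, put

$$K_{\mathcal A}=\sum_{(a,b)\in\mathcal A}K_{a,b},\qquad\Phi(\mathcal A)=\sum_{(a,b)\in\mathcal A}\|a\|\,\|b\| .$$

Giving a pair a weight means multiplying its first function by that weight.

The idea is to eliminate one variable at a time, splitting $K_{a,b}$ into a part that ignores this variable and a part that reads it. The potential $\Phi$ can afford a factor $W>1$ for each reading.

**Claim.** There is $W\in(1,2]$, depending only on $\rho$, with the following property. For all $a,b\ge0$ on $\{\pm1\}^n$ there are lists $\mathcal A_0,\mathcal A_{+1},\mathcal A_{-1}$ on $\{\pm1\}^{n-1}$ such that, for both $s=\pm1$,

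$$K_{a,b}(\cdot,s)=K_{\mathcal A_0}+K_{\mathcal A_s},\qquad\Phi(\mathcal A_0)+W\Phi(\mathcal A_s)\le\|a\|\,\|b\| .\tag{10}$$

*Proof of the claim.* Write $a=a_0(1+x_n\alpha)$ and $b=b_0(1+x_n\beta)$, where $a_0,b_0,\alpha,\beta$ depend on the first $n-1$ variables and $|\alpha|,|\beta|\le1$. Then

$$K_{a,b}(\cdot,s)=K_{a_0,b_0}+\rho s\,K_{a_0\alpha,\,b_0\beta}.\tag{11}$$

We may assume $\|a_0\|=\|b_0\|=1$. Expectations of functions of $\alpha$ are taken with density $a_0^q$, and those of functions of $\beta$ with density $b_0^q$. Thus $\|a_0f(\alpha)\|^q=\mathbb E|f(\alpha)|^q$. Put $\tau^2=\mathbb E\alpha^2+\mathbb E\beta^2$. If $\tau=0$, take $\mathcal A_0=\{(a_0,b_0)\}$ and leave the other lists empty. Assume from now on that $\tau>0$.

For $|x|\le1$ define

$$\varphi(x)=\frac{(1+x)^q+(1-x)^q}2-1=\sum_{j\ge1}\binom q{2j}x^{2j}.$$

The coefficients are nonnegative and sum to at most 1. Therefore

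$$\tfrac{q(q-1)}2x^2\le\varphi(x)\le\min\Bigl\{x^2,\ \tfrac{q(q-1)}2x^2+x^4\Bigr\},\qquad\varphi(\sqrt\rho\,x)\le\rho\,\varphi(x).\tag{12}$$

With $Z=\mathbb E\varphi(\alpha)+\mathbb E\varphi(\beta)\le\tau^2$, we have

$$\|a\|\,\|b\|\ge(1+Z)^{1/q}\ge1+Z/q-\tau^4 .\tag{13}$$

We distinguish two cases, using a constant $\tau_0=\tau_0(\rho)>0$ that is chosen in the second.

*Case 1: $\tau\ge\tau_0$.* Let $\mathcal A_0$ consist of $(a_0,b_0)$ with weight $1-\sqrt\rho$. Let $x,x'$ be uniform signs with $\mathbb Exx'=s\sqrt\rho$. Let $\mathcal A_s$ consist of the four pairs $(a(\cdot,x),b(\cdot,x'))$, with weights $\sqrt\rho\,\Pr(x,x')$. The identity in (10) follows from (11).

Apply the Cauchy–Schwarz inequality and (2) to the one-variable functions $x\mapsto\|a(\cdot,x)\|$ and $x'\mapsto\|b(\cdot,x')\|$. This gives $\Phi(\mathcal A_s)\le\sqrt\rho\,\|a\|\,\|b\|$. By (12) and (13),

$$\Phi(\mathcal A_0)\le(1-\sqrt\rho)\bigl(1+\tfrac{q(q-1)}2\tau_0^2\bigr)^{-1/q}\|a\|\,\|b\| .$$

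Hence (10) holds for $W$ sufficiently close to 1, depending on $\rho$ and $\tau_0$.

*Case 2: $\tau<\tau_0$.* Let $\zeta\in(0,1)$ be chosen below. Put $j_0=\lceil1/(\zeta(1-2^{q-2}))\rceil$, and require $\tau_0\le2^{-j_0}/10$. All implied constants in this case are absolute.

For each real $x$, the sum of $|x|^qt^{2-q}$ over those $t\in\{2\tau,4\tau,\dots,2^{j_0}\tau\}$ with $t<|x|$ is at most $x^2/(1-2^{q-2})$. By averaging, one of these values $t$ satisfies

$$\mathbb E\bigl[|\alpha|^q;|\alpha|>t\bigr]+\mathbb E\bigl[|\beta|^q;|\beta|>t\bigr]\le\zeta\tau^2t^{q-2}.\tag{14}$$

Fix this $t$, and note that $2\tau\le t\le1/10$. Split $\tau^2=\tau_\le^2+\tau_>^2$ and $Z=Z_\le+Z_>$ according to whether $|\alpha|$, respectively $|\beta|$, is at most $t$ or exceeds $t$.

Put $u=\max(|\alpha|,t)$ and $v=\max(|\beta|,t)$. For each $\sigma=\pm1$, place

- the pair $\bigl(a_0(1+\sigma\sqrt\rho\,u),\ b_0(1-\sigma\sqrt\rho\,v)\bigr)$ in $\mathcal A_0$, with weight $1/2$;
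- the pair $\bigl(a_0(u+\sigma\alpha),\ b_0(v+\sigma s\beta)\bigr)$ in $\mathcal A_s$, with weight $\rho/2$.

All these functions are nonnegative. By bilinearity,

$$K_{\mathcal A_0}=K_{a_0,b_0}-\rho K_{a_0u,\,b_0v},\qquad K_{\mathcal A_s}=\rho K_{a_0u,\,b_0v}+\rho sK_{a_0\alpha,\,b_0\beta}.$$

Together with (11), this gives the identity in (10).

We first estimate $\Phi(\mathcal A_0)$. Let $m_u=\sqrt\rho\,\mathbb Eu$ and $m_v=\sqrt\rho\,\mathbb Ev$. Both lie between $\sqrt\rho\,t$ and $\sqrt2\,t$. Write

$$\mathbb E(1+\sigma\sqrt\rho\,u)^q=1+q\sigma m_u+r_\sigma .$$

Since $0\le(1+x)^q-1-qx\le x^2$ for $x\ge-1$, we have $0\le r_\sigma\le2t^2$. The average of $r_\sigma$ over $\sigma$ is $\mathbb E\varphi(\sqrt\rho\,u)$. Taylor expansion of the $q$th root gives

$$\|a_0(1+\sigma\sqrt\rho\,u)\|=1+\sigma m_u+\frac{r_\sigma}q-\frac{q-1}2m_u^2+O(t^3).$$

Multiply by the corresponding expansion for $b_0(1-\sigma\sqrt\rho\,v)$ and average over $\sigma$:

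$$\Phi(\mathcal A_0)=1-m_um_v+\frac{\mathbb E\varphi(\sqrt\rho\,u)+\mathbb E\varphi(\sqrt\rho\,v)}q-\frac{q-1}2(m_u^2+m_v^2)+O(t^3).$$

By (12),

$$\mathbb E\varphi(\sqrt\rho\,u)\le\rho\tfrac{q(q-1)}2t^2+t^4+\rho\,\mathbb E\bigl[\varphi(\alpha);|\alpha|>t\bigr],$$

and likewise for $v$. Using $m_u,m_v\ge\sqrt\rho\,t$, we obtain

$$\Phi(\mathcal A_0)\le1-\rho t^2+\rho Z_>/q+O(t^3).\tag{15}$$

We next estimate $\Phi(\mathcal A_s)$. Let $\alpha'=\alpha\mathbf 1_{|\alpha|\le t}$ and $\beta'=\beta\mathbf 1_{|\beta|\le t}$. Where $|\alpha|\le t$ we have $u+\sigma\alpha=t+\sigma\alpha'$, and elsewhere $u+\sigma\alpha\le2|\alpha|$. Also $\mathbb E(t+\sigma\alpha')^q\ge(t-\tau)^q\ge(t/2)^q$. By (14),

$$\mathbb E(u+\sigma\alpha)^q\le\bigl(1+16\zeta\tau^2/t^2\bigr)\,\mathbb E(t+\sigma\alpha')^q .$$

Since $q\le2$, it follows that

$$\|a_0(u+\sigma\alpha)\|\le\bigl(1+16\zeta\tau^2/t^2\bigr)\bigl(\mathbb E(t+\sigma\alpha')^2\bigr)^{1/2}.$$

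The same bound holds for $b_0(v+\sigma s\beta)$, with $s\beta'$ in place of $\alpha'$. Multiply the two bounds, use $xy\le(x^2+y^2)/2$, and average over $\sigma$:

$$\Phi(\mathcal A_s)\le\rho\bigl(1+16\zeta\tau^2/t^2\bigr)^2\bigl(t^2+\tau_\le^2/2\bigr)=\rho t^2+\rho\tau_\le^2/2+O(\zeta\tau^2).\tag{16}$$

If $W-1\le\zeta4^{-j_0}$, then $(W-1)\Phi(\mathcal A_s)=O(\zeta\tau^2)$. Combining (13), (15) and (16),

$$\begin{aligned}\|a\|\,\|b\|-\Phi(\mathcal A_0)-W\Phi(\mathcal A_s)&\ge\frac{(1-\rho)Z_>}q+\frac{Z_\le}q-\frac{\rho\tau_\le^2}2-O(\zeta\tau^2+t^3)\\&\ge\Bigl(\frac{\sqrt\rho-\rho}2-O(\zeta+8^{j_0}\tau_0)\Bigr)\tau^2 .\end{aligned}$$

The last step uses $\varphi(x)/q\ge\sqrt\rho\,x^2/2$ and $(1-\rho)\sqrt\rho\ge\sqrt\rho-\rho$. Choose first $\zeta$ and then $\tau_0$ so that the right side is nonnegative. Then choose $W$ to suit both cases. This proves the claim.

*Completion of the proof.* Let $\Psi$ be the linear functional with $\Psi(\chi_S)=\psi(S)$, so that $\langle a,\mathcal Mb\rangle=\Psi(K_{a,b})$. Put

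$$r=\left\lfloor\frac{\log(1/\rho)}{\log(4/\rho)}\,R\right\rfloor,\qquad\text{so that }\ \rho^{(R-r)/2}\le2^{-r}.$$

Let $A$ be the indicator of an assignment to a set of $|A|\le r$ variables. Then $\Psi(A)\ge0$. Define $\mu(A)=\Psi(A)+2^{-|A|}$. When $|A|<r$, this quantity is the sum of its values on the two extensions of $A$ to any further variable.

For every set $S$ disjoint from the variables of $A$,

$$|\Psi(A\chi_S)|\le\mu(A)\rho^{-|S|/2}.\tag{17}$$

Indeed, if $|S|\le R-r$, then $\Psi(A\chi_S)$ is an expectation under one of the local distributions, and its magnitude is at most $\Psi(A)$. Otherwise the right side of (17) is at least 1. The left side is at most 1, because $|\psi|\le1$ and the Fourier coefficients of $A$ have total magnitude 1.

We now show, by induction on $k$, that

$$\Psi(A\,K_{a,b})\ge-\mu(A)\,W^{|A|-r}\|a\|\,\|b\|\tag{18}$$

whenever $a,b\ge0$ are functions of the first $k$ variables and $A$ fixes at most $r$ of the other variables.

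For $k=0$ the left side is nonnegative. If $|A|=r$, then (17), the Cauchy–Schwarz inequality and (2) give

$$|\Psi(AK_{a,b})|\le\mu(A)\sum_S\rho^{|S|/2}|\hat a(S)|\,|\hat b(S)|\le\mu(A)\|a\|\,\|b\| .$$

Otherwise apply the claim to variable $k$, and let $A_s$ extend $A$ by $z_k=s$. Then $AK_{a,b}=AK_{\mathcal A_0}+\sum_sA_sK_{\mathcal A_s}$. The induction hypothesis gives

$$\Psi(AK_{a,b})\ge-W^{|A|-r}\sum_s\mu(A_s)\bigl(\Phi(\mathcal A_0)+W\Phi(\mathcal A_s)\bigr),$$

and (10) yields (18).

Finally take $k=n$ and the empty assignment. For $a,b$ with values in $[0,1]$ we get $\Psi(K_{a,b})\ge-2W^{-r}\ge-4e^{-\nu R}$, where $\nu=\log W\cdot\log(1/\rho)/\log(4/\rho)$. ∎

## Appendix B: Proof of Lemma 2

*A graph cover.* Fix an integer $T\ge2\Delta2^\Delta/\eta$. For each variable $i$ choose bits $b_{i,1},\dots,b_{i,T}$, of which $\lfloor\lambda_iT\rfloor$ are ones. For each check $j$ take a distribution on $\mathcal C_j$ with marginals $\lambda$. Choose words $e_{j,1},\dots,e_{j,T}\in\mathcal C_j$ in which each word occurs $T$ times its probability, rounded up or down.

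For an edge $(i,j)$, the numbers of ones in the lists $(b_{i,t})_t$ and $((e_{j,t})_i)_t$ differ by at most $2^\Delta$. Hence there is a permutation $\pi_{ij}$ with

$$(e_{j,t})_i=b_{i,\pi_{ij}(t)}\quad\text{for all but at most }2^\Delta\text{ values of }t.\tag{19}$$

Let $\tilde G$ be the cover whose nodes are the pairs $(v,t)$, with $v$ a node of the Tanner graph, and whose edges join $(j,t)$ to $(i,\pi_{ij}(t))$. Non-backtracking walks in $\tilde G$ project to non-backtracking walks. Thus $\tilde G$ has girth at least $g$, and distinct copies of one node are at distance at least $g$.

*A locally positive semidefinite kernel.* Let $\beta\in(0,1)$ be chosen below. Put $r=\lfloor(g-1)/2\rfloor$ and $K=\lfloor\beta^{-r/10}\rfloor$. For nodes $u,v$ of $\tilde G$ define

$$k(u,v)=\begin{cases}\beta^{\operatorname{dist}(u,v)},&\operatorname{dist}(u,v)\le r,\\0,&\text{otherwise.}\end{cases}$$

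We show that, for large $r$, the matrix $k+(1-\beta)I$ is positive semidefinite on every set $U$ of at most $K$ nodes.

Let $H$ consist of $U$ and all paths of length at most $r$ between nodes of $U$. Such a path is determined by its endpoints. So the number $h$ of nodes of $H$ is at most $K^2(r+1)\le\beta^{-r/4}$ for large $r$.

Keep each edge of $H$ independently with probability $\beta$, and let $\Pi(u,v)$ be the probability that $u$ and $v$ are connected. The matrix $\Pi$ is positive semidefinite, being an average of block-diagonal matrices with all-one blocks.

Cutting a path into pieces of length at most $r$ shows that $H$ has at most $h^{\lceil s/r\rceil}\le\beta^{-s/2}$ paths of length $s>r$ from a given node. For $u,v\in U$ it follows that

$$0\le\Pi(u,v)-k(u,v)\le\sum_{s>r}\beta^{s/2}\le\frac{\beta^{r/2}}{1-\sqrt\beta}.$$

The operator norm of $\Pi-k$ on $U$ is at most $K$ times this bound, which is less than $1-\beta$ for large $r$. This proves the assertion.

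*Choosing one copy of each node.* Given at most $K/T$ nodes of the Tanner graph, assign to all their copies centered Gaussian variables $\xi_{v,t}$ with covariance $k+(1-\beta)I$. Let $t(v)$ be the index that maximizes $\xi_{v,t}$, and put $z_i=b_{i,t(i)}$. These Gaussian laws are consistent under marginalization. We thus obtain a local distribution of level $R=\lfloor K/T\rfloor$, which grows exponentially in $g$. We may assume $R>\Delta$.

For each $v$ the variables $\xi_{v,1},\dots,\xi_{v,T}$ are i.i.d., so $t(v)$ is uniform. Hence $|\Pr(z_i=1)-\lambda_i|\le1/T\le\eta$.

For an edge $(i,j)$, the $T$ pairs $(\xi_{j,t},\xi_{i,\pi_{ij}(t)})$ are independent, because different pairs are at distance at least $g-1>r$. Each pair has correlation $\beta/(2-\beta)$. Therefore $\Pr\bigl(t(i)\ne\pi_{ij}(t(j))\bigr)$ depends only on $T$ and $\beta$, and tends to zero as $\beta\to1$. Choose $\beta$ so that it is at most $\eta/(2\Delta)$.

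By (19), $z$ agrees on $\mathcal N_j$ with the even-weight word $e_{j,t(j)}$, except with probability at most $\Delta\bigl(\eta/(2\Delta)+2^\Delta/T\bigr)\le\eta$. ∎

## Appendix C: Proof of Lemma 3

We begin with two observations.

First, every assignment to $F$ extends to a codeword exactly when no nonzero dual codeword is supported in $F$. If the dual codewords supported in a set $F_0$ form a space of dimension $h$, removing an information set of that space leaves such a set $F$, with $|F_0\setminus F|=h$.

Second, in families (a) and (b) the graph consists of a fixed forest and uniform matchings between sets of $\Theta(N)$ sockets. Consider cycles of length $s=O(\log N)$ through a given check that use $r\ge1$ random edges, counting a repeated edge as a cycle. There are at most $C^sN^{r-1}$ candidates, and each is present with probability at most $(C/N)^r$, where $C$ depends only on the ensemble. For small $\kappa_0$, a check therefore lies on a cycle shorter than $\kappa_0\log N$ with probability at most $N^{-1/2}$.

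Let $\mathcal J'$ omit these checks. With high probability there are $o(N)$ of them. In the constructions below each check belongs to a bounded number of sets $\mathcal J_i$, so the omission adds only $o(N)$ variables to $D$.

*Family (a).* Let $x>0$ be a small rational number and $l$ a large integer with $xl$ integral. Divide the checks into $B=\lfloor M/l\rfloor$ consecutive *periods* of length $l$, leaving fewer than $l$ at the end. The last $xl$ checks of a period form its *gate*. Call an information bit *internal* if all its edges go to gates. We use the internal bits to set the state of the accumulator at the ends of the periods.

Let $A$ be the binary matrix with a row for each gate and a column for each internal bit, whose entry is the parity of the number of edges between them. We claim that, if $l$ is large enough, then $\operatorname{rank}A\ge(1-x)B$ with probability tending to 1.

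Let $\Delta$ bound the information degrees, and put $c_*=(x^2/5)^\Delta$. Expose the edges of the first $n_1=\lceil2B/c_*\rceil$ information bits, one at a time. There are this many bits when $l$ is large. At any moment, for any set of at least $xB/2$ gates, the next edge lands in that set with probability at least

$$\frac{dx^2lB/2-\Delta n_1}{dM}\ge\frac{x^2}5,$$

provided that $l$ and then $M$ are large.

Let $Y$ be the left kernel of the columns of $A$ exposed so far, and suppose that $\dim Y\ge xB$. Then at least $xB$ gates have linearly independent, and hence distinct, coordinate functionals on $Y$. Suppose that all edges of the next bit except the last have landed in gates. The new column is orthogonal to $Y$ only if the functional of the last gate equals the sum of the preceding ones. At least $xB-1\ge xB/2$ gates avoid this value.

So, as long as $\dim Y\ge xB$, each bit is internal and lowers $\dim Y$ with conditional probability at least $c_*$. A binomial variable with parameters $n_1$ and $c_*$ exceeds $B$ with probability tending to 1. The claim follows.

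With the other information bits fixed, the vector $(p_{sl})_{s\le B}$ is an affine function of the internal bits. Its linear part is $A$ followed by taking prefix sums, so it has the same rank as $A$. Hence there is a set $\mathcal S$ of at least $(1-x)B$ periods whose final parity bits can be prescribed freely. Let $F$ consist of these parity bits and all non-internal information bits. Condition 1 holds.

Let $s\in\mathcal S$ with $s<B$, and let check $t$ lie in period $s+1$, before its gate. The sum of checks $sl+1,\dots,t$ contains only $p_t$, $p_{sl}$ and non-internal information bits. So condition 3 holds for $p_t$, with $w=l$.

Put in $D$ the internal bits, of which there are at most $dxM$, and the parity bits not just covered, of which there are at most $2xM+2l$. Choosing $x<\varepsilon/(d+2)$ gives $|D|\le\varepsilon N$ for large $N$.

*Family (b).* Let $F_0$ consist of groups $2,\dots,k$ at positions $1,\dots,L-d_v$. We first show that, with high probability, the dual codewords supported in $F_0$ have dimension $O(\log M)$.

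Write a linear combination of checks as $y=(y_1,\dots,y_{L+d_v-1})$, with $y_t\in\mathbb F_2^M$. It vanishes on group $f$ at position $t$ exactly when

$$\sum_{r=0}^{d_v-1}\Pi_{t,f,r}\,y_{t+r}=0,\tag{20}$$

where the $\Pi_{t,f,r}$ are the random permutation matrices. Condition on those with $f=1$. Let $V$ be the space of solutions of (20) for $f=1$ and all $t$. Solving these equations forward and backward shows that any $d_v$ consecutive blocks determine an element of $V$.

For $y\in V$ put

$$b_t(y)=\max_{0\le r<d_v}\binom M{|y_{t+r}|},\qquad b(y)=\min_{L-d_v<t\le L}b_t(y),$$

where $|\cdot|$ denotes Hamming weight. A uniformly permuted block is uniform on its weight class. So (20) holds for $f=2$ at position $t$ with probability at most $1/b_t(y)$. By independence, it holds at all of the last $d_v$ positions with probability at most $b(y)^{-d_v}$.

For each value $b$, at most $d_v((M+1)b)^{d_v}$ elements of $V$ have $b(y)=b$. To see this, choose the minimizing position and then the $d_v$ blocks that start there. There are at most $M+1$ values of $b$. Thus the expected number of $y\in V$ satisfying these further equations is at most $d_v(M+1)^{d_v+1}$. Markov's inequality gives the dimension bound.

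Remove $O(\log M)$ variables from $F_0$ to obtain $F$. Each check at a position $t\le L-d_v$ contains exactly one group-1 variable of position $t$. Its other variables lie in $F_0$ or are group-1 variables of earlier positions. By induction on $t$, every group-1 variable at a position $t\le L-d_v$ is expressed through $F_0$ by a sum of at most $w=d_c^L$ checks, all within distance $2L$ of it.

Each removed variable occurs in a bounded number of these expressions. Put in $D$ the removed variables, the variables whose expressions contain one of them, and all variables in the last $d_v$ positions. Then $|D|\le(d_v/L+o(1))N$.

*Family (c).* Put $x=(\log d_c/d_c)^{1/(d_v-1)}$, and mark each check independently with probability $x$. Call an unmarked check *served* if it has a neighbor all of whose other checks are marked. Choose one such neighbor as its *pivot*.

For large $N$ the graph has no 4-cycles, so these events are independent for the $d_c$ neighbors of a check. An unmarked check therefore fails to be served with probability

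$$(1-x^{d_v-1})^{d_c}\le1/d_c\le x .$$

Fix a marking in which all but at most $2x|\mathcal J|$ checks are served.

A pivot belongs to exactly one served check. So the parity-check matrix, restricted to the served checks and their pivots, is a permutation matrix. Let $F_0$ be the set of variables that are not pivots. The dual codewords supported in $F_0$ then have dimension at most $2x|\mathcal J|$. Remove at most this many variables from $F_0$ to obtain $F$.

Each pivot is expressed through $F_0$ by its own check, and each removed variable occurs in at most $d_v$ checks. Put in $D$ the removed variables and the pivots whose served checks contain one of them. Then the graph is encodable with $w=1$ and $\mathcal J'=\mathcal J$, and

$$|D|\le2x(d_v+1)|\mathcal J|=\frac{2d_v(d_v+1)x}{d_c}\,N=\theta N .\qquad∎$$

## References

[1] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

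[2] I. Goldenberg and D. Burshtein, "The approximate maximum-likelihood certificate," arXiv:1105.3006, 2011.

[3] D. Burshtein and I. Goldenberg, "Improved linear programming decoding of LDPC codes and bounds on the minimum and fractional distance," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554.

[5] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241.

[6] L. Bazzi, B. Ghazi and R. Urbanke, "Linear programming decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[8] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *J. ACM*, vol. 63, 2016.

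[9] P. K. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs," *SIAM J. Comput.*, vol. 51, 2022.

[10] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300, 2026.

[11] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[12] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.

[13] M. Charikar, K. Makarychev and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. ACM STOC*, 2009.

[14] T. Richardson and R. Urbanke, "Efficient encoding of low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

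[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapter 9.

[16] H. Jin, A. Khandekar and R. McEliece, "Irregular repeat-accumulate codes," in *Proc. 2nd Int. Symp. Turbo Codes and Related Topics*, 2000.

[17] M. Lentmaier, A. Sridharan, D. J. Costello and K. Sh. Zigangirov, "Iterative decoding threshold analysis for LDPC convolutional codes," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," arXiv:cs/0602087, 2006.
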